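# Separation of Timescales in Leaky ResNets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Jacot and Kaiser on the separation of timescales in Leaky ResNets. The theorem splits the Hamiltonian of a representation geodesic into stabilized kinetic and potential energies. It then gives three two-sided estimates relating the Hamiltonian, the speed of the representation, and the Cost of Identity. We show that all three can be read off one scalar relation, $E=(v+\delta)^2-\beta^2$ with $|\delta|\le\beta$, which takes one expanded square and one triangle inequality to prove. The hypotheses and constants are unchanged. The same relation improves one of the estimates. The argument also covers layers where the square root in the original statement has a negative argument, which we show can happen at a global minimizer.

## 1 Introduction

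One way to understand feature learning is to follow the dimension of the hidden representations from layer to layer. Deep networks trained with weight decay often compress their inputs in a few layers, keep a low-dimensional representation for most of their depth, and expand it near the output.

For fully-connected networks, this Bottleneck structure was described by Jacot [5, 6], and it was extended to convolutional networks by Wen and Jacot [11]. Boix-Adsera [1] studies a related bias towards low rank in infinitely deep ResNets.

In the continuous-depth limit [2], the layers of a ResNet trace a path in representation space, and weight decay makes the choice of this path a least-action problem. The resulting Hamiltonian systems appear in the work of Owhadi [8] and of Vialard et al. [10]. Optimal paths that spend most of their time near a preferred set are also the subject of turnpike theory [4, 9], where the effect typically comes from a loss on the intermediate layers.

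The closest work to ours is that of Jacot and Kaiser [7], who explain the Bottleneck structure of Leaky ResNets through conservation of energy. Their main result [7, Theorem 4] says that a representation moves quickly when its Cost of Identity, a measure of dimension, exceeds a level set by the Hamiltonian. Theirs is the only proof we know of. It establishes an energy identity and then derives the estimates through five separate chains of inequalities.

In this paper we keep their identity and replace those chains by a single relation between real numbers, from which each estimate follows in a line or two. The complete proof is in Appendix A.1 and uses no result of [7].

## 2 Leaky ResNets

We work in the setting of [7]. The columns of $X,Y\in\mathbb R^{w\times N}$ are the training inputs and targets. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and scalar product. The matrix $\sigma(A)\in\mathbb R^{(w+1)\times N}$ consists of the entrywise ReLU $[A]_+$ with a row of ones appended.

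Given an effective depth $\tilde L>0$ and square-integrable weights $W_p\in\mathbb R^{w\times(w+1)}$, $p\in[0,1]$, the representations follow

$$
\partial_pA_p=-\tilde LA_p+W_p\sigma(A_p),\qquad A_0=X. \tag{1}
$$

For $\lambda>0$, the loss is

$$
\mathcal L(W)=\frac1N\|Y-A_1\|^2+\frac{\lambda}{2\tilde L}\int_0^1\|W_p\|^2dp .
$$

### 2.1 Hamiltonian Dynamics

The momenta $B_p\in\mathbb R^{w\times N}$ are given by the backward pass

$$
-\partial_pB_p=D_p\odot(\bar W_p^TB_p)-\tilde LB_p,\qquad B_1=\frac{2}{\lambda N}(Y-A_1). \tag{2}
$$

Here $\bar W_p$ is $W_p$ without its last column, and $D_p$ is the entrywise derivative of the ReLU at $A_p$, with any value in $[0,1]$ allowed at a zero entry. The backpropagated gradient of $\mathcal L$ vanishes when

$$
W_p=\tilde LB_p\sigma(A_p)^T. \tag{3}
$$

These are the equations that describe representation geodesics in [7]. We use nothing else about them, so we call any solution of (1)–(3) a *geodesic*. The paths $A_p,B_p$ are absolutely continuous, and the differential equations hold almost everywhere. By (3) the weights are continuous, so $A_p$ is in fact $C^1$.

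With $K_p=\sigma(A_p)^T\sigma(A_p)$, the Hamiltonian is

$$
\mathcal H=\frac{\tilde L}{2}\operatorname{Tr}[B_pK_pB_p^T]-\tilde L\operatorname{Tr}[B_pA_p^T]. \tag{4}
$$

Minimizers of $\mathcal L$ are geodesics, and $\mathcal H$ does not depend on $p$. Both facts are standard and belong to the setup of [7]. For completeness, Appendix A.3 checks that the kink of the ReLU affects neither.

### 2.2 Stable Energies

The matrix $K_p$ may be singular, so we fix $\gamma>0$ and, following [7], measure matrices at layer $p$ with

$$
\|M\|_{G_p}^2=\operatorname{Tr}[MG_p^{-1}M^T],\qquad G_p=K_p+\gamma I .
$$

**Cost of Identity:** The $\gamma$-COI is $\|A_p\|_{G_p}^2$. It serves as a measure of the dimension of $A_p$.

**Stable Hamiltonian:** The kinetic and potential energies in this norm add up to

$$
\mathcal H_{\gamma,p}=\frac1{2\tilde L}\|\partial_pA_p\|_{G_p}^2-\frac{\tilde L}{2}\|A_p\|_{G_p}^2 .
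$$

**Path length:** The length of the geodesic is $\ell=\int_0^1\|\partial_pA_p\|_{G_p}\,dp$.

## 3 Bottleneck Structure from a Scalar Relation

We attach three numbers to each layer: its rescaled speed, its excess COI, and its rescaled momentum,

$$
v_p=\frac1{\tilde L}\|\partial_pA_p\|_{G_p},\qquad
E_p=\|A_p\|_{G_p}^2+\frac2{\tilde L}\mathcal H,\qquad
\beta_p=\sqrt\gamma\,\|B_p\| .
$$

### 3.1 Separation of Timescales

If $K_p$ were invertible and $\gamma=0$, we would have $E_p=v_p^2$. A layer with excess COI of order one would then move at a speed of order $\tilde L$, and a path of bounded length could contain few such layers. The theorem describes what remains of this picture for $\gamma>0$.

**Theorem 1** (Jacot and Kaiser [7, Theorem 4]). *At every layer of a geodesic,*

$$
\mathcal H=\frac1{2\tilde L}\|\partial_pA_p+\gamma\tilde LB_p\|_{G_p}^2-\frac{\tilde L}{2}\|A_p\|_{G_p}^2-\gamma\frac{\tilde L}{2}\|B_p\|^2. \tag{5}
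$$

*If $\|B_p\|\le c$ for all $p$, then*

$$
\left|\frac2{\tilde L}\mathcal H-\frac2{\tilde L}\mathcal H_{\gamma,p}\right|\le\frac2{\tilde L}\|\partial_pA_p\|_{G_p}\sqrt\gamma\,c+\gamma c^2, \tag{6}
$$

$$
\left|\|\partial_pA_p\|_{G_p}-\tilde L\sqrt{\|A_p\|_{G_p}^2+\frac2{\tilde L}\mathcal H}\right|\le2\tilde L\sqrt\gamma\,c, \tag{7}
$$

$$
-\left(\frac{\ell}{\tilde L}+\sqrt\gamma\,c\right)^2\le-\frac2{\tilde L}\mathcal H-\min_p\|A_p\|_{G_p}^2\le\gamma c^2. \tag{8}
$$

The number $E_p$ under the root in (7) can be negative. We prove (7) as written in that case too, with $\sqrt{E_p}=i\sqrt{-E_p}$. Taking real parts gives the same bound with $\sqrt{\max(E_p,0)}$.

The idea of the proof is that stabilization changes the ideal relation $E_p=v_p^2$ in only two ways. It shifts the velocity by a vector of length at most $\beta_p$, and it subtracts $\beta_p^2$. All we need to remember about the shift is the change $\delta_p$ that it causes in the speed:

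$$
E_p=(v_p+\delta_p)^2-\beta_p^2,\qquad|\delta_p|\le\beta_p. \tag{$\star$}
$$

From here on no matrices are involved. Expanding $(\star)$ gives (6), taking its square root gives (7), and evaluating it at the slowest layer gives (8).

*Remark.* The expansion behind (5) is due to Jacot and Kaiser, who also use the triangle inequality in their proof of (7). Our contribution is to apply it once, at the start, and to observe that the resulting relation $(\star)$ contains the whole theorem. Their proof of (6) needs a second matrix expansion and Cauchy–Schwarz bounds on its cross term, and both disappear here. Their two chains for (7) become one factorization. Their proof of (8) integrates a square-root bound obtained on the way to (7), whereas ours is independent of (7) and takes no square root of $E_p$. No step depends on the sign of $E_p$ or uses a pseudo-inverse.

### 3.2 Size of the Error Terms

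The relation $(\star)$ also shows that the term $\gamma c^2$ is needed on only one side of (6) and (8).

**Proposition 2.** *Consider a geodesic with $\|B_p\|\le c$, and set $\epsilon=\sqrt\gamma\,c$ and $m=\ell/\tilde L$. Then $E_p\le v_p^2+2\epsilon v_p$, and the left side of (8) can be replaced by $-m(m+2\epsilon)$. For every $\eta>0$, the set of layers with $E_p\ge\eta$ has measure at most $m/(\sqrt{\eta+\epsilon^2}-\epsilon)$.*

Suppose that $\gamma$ and $c$ are fixed and that $\ell$ stays bounded as $\tilde L\to\infty$. Then the improved lower bound tends to zero, while the one in (8) tends to $-\gamma c^2$. For each fixed $\eta>0$, all but an $O(1/\tilde L)$ fraction of the layers satisfy $-\gamma c^2\le E_p<\eta$.

On the other side the term $\gamma c^2$ is necessary, even for a network with one neuron.

**Proposition 3.** *Let $w=1$, $N=2$, $X=(1,2)$ and $Y=(1-\lambda,2+\lambda)$, with $0<\lambda\le1/(4+2\tilde L)$. Then $A_p=(1,2)$, $B_p=(-1,1)$, $W_p=(\tilde L,0)$ is a geodesic and a global minimizer of $\mathcal L$. At every layer,*

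$$
v_p=0,\qquad E_p=-\frac{\gamma(2+\gamma)}{1+7\gamma+\gamma^2}<0 .
$$

Here we can take $c^2=2$, so that $-E_p/(\gamma c^2)\to1$ as $\gamma\to0$. The coefficient of $\gamma c^2$ in (6) and in the upper bound of (8) is therefore optimal. The example also shows that (7) needs a convention for negative $E_p$, a case not discussed in [7].

## 4 Conclusion

We have reduced the theorem of Jacot and Kaiser to one scalar relation between the speed of a layer and its excess Cost of Identity. It gives all the estimates with their original constants, and it shows on which side the stabilization error persists at large depth. As in [7], the conclusions for $\tilde L\to\infty$ remain conditional on bounds for the momenta and the path length.

## A Proofs

### A.1 Separation of Timescales

We restate the theorem in the variables of Section 3, noting that $\frac2{\tilde L}(\mathcal H-\mathcal H_{\gamma,p})=E_p-v_p^2$ by definition.

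**Theorem** (Theorem 1 in the main text). *Every geodesic satisfies (5). If $\beta_p\le\epsilon=\sqrt\gamma\,c$ for all $p$, then*

$$
|E_p-v_p^2|\le2v_p\epsilon+\epsilon^2,\qquad
|v_p-\sqrt{E_p}|\le2\epsilon,\qquad
-\epsilon^2\le\min_pE_p\le(\ell/\tilde L+\epsilon)^2 .
$$

*Proof.* We omit the index $p$ and set $r=\|\tilde L^{-1}\partial_pA+\gamma B\|_G$.

(i) By (1) and (3), $\tilde L^{-1}\partial_pA+\gamma B=BG-A$. Expanding the square and using (4),

$$
r^2=\operatorname{Tr}[BGB^T]-2\operatorname{Tr}[BA^T]+\|A\|_G^2=E+\beta^2,
$$

which is (5). Since $G\succeq\gamma I$, we have $\|\gamma B\|_G\le\beta$, so the triangle inequality gives $r=v+\delta$ with $|\delta|\le\beta$. This proves $(\star)$.

(ii) By $(\star)$,

$$
|E-v^2|=|2v\delta-(\beta^2-\delta^2)|\le2v\epsilon+\epsilon^2 .
$$

(iii) Since $r\ge0$ and $\operatorname{Re}\sqrt E\ge0$,

$$
|r-\sqrt E|^2\le|r-\sqrt E|\,|r+\sqrt E|=\beta^2,\qquad\text{so}\qquad|v-\sqrt E|\le|\delta|+\beta\le2\epsilon .
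$$

(iv) By $(\star)$, every layer has $-\epsilon^2\le E\le(v+\epsilon)^2$. At the slowest layer, $v$ is at most its mean $\ell/\tilde L$. This gives both bounds on $\min_pE_p$. $\square$

### A.2 Error Terms

The results of this section are not needed for Theorem 1.

*Proof of Proposition 2.* Since $\delta_p^2\le\beta_p^2$, the relation $(\star)$ gives $E_p\le v_p^2+2\epsilon v_p$. At the slowest layer $v_p\le m$, so $\min_pE_p\le m(m+2\epsilon)$. If $E_p\ge\eta$, the same inequality forces $v_p\ge\sqrt{\eta+\epsilon^2}-\epsilon$. Markov's inequality and $\int_0^1v_p\,dp=m$ give the last claim. $\square$

*Proof of Proposition 3.* We have

$$
\sigma(A_p)=\begin{pmatrix}1&2\\1&1\end{pmatrix},\qquad K_p=\begin{pmatrix}2&3\\3&5\end{pmatrix},\qquad B_p\sigma(A_p)^T=(1,0),\qquad D_p=(1,1),
$$

and (1)–(3) follow by substitution. Moreover $\frac2{\tilde L}\mathcal H=-1$ and $\|A_p\|_{G_p}^2=(1+5\gamma)/(1+7\gamma+\gamma^2)$, which gives the value of $E_p$. The loss of this geodesic is $\mathcal L_*=\lambda^2+\lambda\tilde L/2$.

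Now take arbitrary weights $W_p=(u_p,b_p)$. The ReLU is nondecreasing and $1$-Lipschitz, so the gap $d_p=A_{p,2}-A_{p,1}$ satisfies $\partial_pd_p=(\theta_pu_p-\tilde L)d_p$ with $\theta_p\in[0,1]$ and $d_0=1$. Hence $d=d_1$ is positive, and

$$
\frac1{2\tilde L}\int_0^1\|W_p\|^2dp\ge\int_0^1|u_p|\,dp-\frac{\tilde L}2\ge\frac{\tilde L}2+\log d .
$$

The gap between the targets is $1+2\lambda$, so the data term $\frac12\|Y-A_1\|^2$ is at least $\frac14(1+2\lambda-d)^2$.

If $d\ge4\lambda$, these two bounds and $\log d\ge1-1/d$ give

$$
\mathcal L(W)-\mathcal L_*\ge\frac{(d-1)^2}4-\lambda(d-1-\log d)\ge(d-1)^2\left(\frac14-\frac\lambda d\right)\ge0 .
$$

If $d<4\lambda$, the assumption on $\lambda$ shows that the data term alone is at least $\frac14(1-2\lambda)^2\ge\mathcal L_*$. $\square$

### A.3 The Setup at the Kink of the ReLU

We verify the two background facts from Section 2.1.

**Conservation of $\mathcal H$:** Let $a_p$ be an entry of $A_p$. Both $a_p$ and $[a_p]_+$ are absolutely continuous. At a zero of $a_p$ where both are differentiable, $[a_p]_+$ and $[a_p]_+-a_p$ attain their minimum, so the derivatives of $[a_p]_+$ and $a_p$ vanish. Thus $\partial_p[A_p]_+=D_p\odot\partial_pA_p$ almost everywhere, whatever the values of $D_p$ at the kink.

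The expression (4) is absolutely continuous in $p$. Differentiating it and using (3), then (1) and (2), we get almost everywhere

$$
\begin{aligned}
\partial_p\mathcal H&=\langle\partial_pB_p,\,W_p\sigma(A_p)-\tilde LA_p\rangle+\langle D_p\odot(\bar W_p^TB_p)-\tilde LB_p,\,\partial_pA_p\rangle\\
&=\langle\partial_pB_p,\partial_pA_p\rangle-\langle\partial_pB_p,\partial_pA_p\rangle=0 .
\end{aligned}
$$

**Minimizers are geodesics:** We use the following case of the nonsmooth maximum principle [3, Theorem 22.26]. Let $W$ minimize $C(A_1)+\int_0^1\Lambda(W_p)\,dp$ subject to $\partial_pA_p=F(A_p,W_p)$ and $A_0=X$. Assume that $C$ is smooth, that $F$ and $\Lambda$ are continuous, and that $F(\cdot,U)$ is $k(U)$-Lipschitz for a continuous $k$ with $\int_0^1k(W_p)\,dp<\infty$. Then there is an absolutely continuous $B$ with $B_1=-\nabla C(A_1)$ such that, for almost every $p$:

- $-\partial_pB_p$ lies in the Clarke gradient of $A\mapsto\langle B_p,F(A,W_p)\rangle$ at $A_p$;
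- $W_p$ maximizes $U\mapsto\langle B_p,F(A_p,U)\rangle-\Lambda(U)$.

Apply this to $\mathcal L/\lambda$, with $F(A,U)=U\sigma(A)-\tilde LA$, $\Lambda(U)=\|U\|^2/(2\tilde L)$ and $k(U)=\tilde L+\|U\|$. The first condition gives (2). The second gives (3), after changing $W$ on a null set.
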